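# Conjugate Dirichlet process mixtures can miss the root-$N$ rate in quantile regression at every finite smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study heteroscedastic quantile regression with a bounded scalar covariate, where the error is modelled by a Dirichlet process mixture of normals with the conjugate base measure. For each $s>0$ we construct an error density of Hölder order $s$ for which the posterior of the slope contracts no faster than $N^{-(s+1)/(2s+3)}$, up to logarithms, with $N$ the total sample size. The bound holds at all quantile levels outside a set of vanishing Lebesgue measure. It covers cross-sections, and panels of $n$ subjects and $T$ periods whose effects have a flat prior ($T\ge2$) or a normal prior (bounded effects, $T\ge n^{2s/3}$). Without covariates, we prove a matching upper bound for a class of $s$-smooth densities with Gaussian tails, provided $s\ge1$ and the inverse-gamma shape is at least one. In that setting a non-conjugate base measure recovers $N^{-1/2}$ up to logarithms.

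## 1. Introduction

Quantile regression describes how covariates act on each part of a response distribution. A growth chart, for example, follows many percentiles of weight across ages. A Bayesian analysis needs a likelihood, and a Dirichlet process mixture (DPM) supplies one without fixing the shape of the error.

The thesis [8] fits an unconstrained DPM and then shifts each posterior draw to meet the quantile constraint. For longitudinal data it uses the normal kernel with the conjugate normal-inverse-gamma base measure of [10]. Its last chapter asks whether nonparametric Bayesian regression attains the root-$N$ rate for the coefficients, and how long the panel must be for posterior asymptotics to work. In this paper we show that the conjugate model can miss the root-$N$ rate by a power of $N$, and that longer panels do not repair this.

### 1.1 Rates of convergence for quantile regression

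In the frequentist literature the root-$N$ rate is standard. [13] obtained it for cross-sections. [11] obtained it with individual effects when $n(\log T)^2/T\to0$, for error densities with a bounded derivative. [1, 9] recently analysed the bias in shorter panels.

On the Bayesian side, [18] obtained rates arbitrarily close to root-$N$ from a misspecified asymmetric Laplace likelihood, and [7] proved a Bernstein–von Mises theorem for regression with symmetric errors. Most rates for DPMs concern the density. [17] treated location mixtures. [3] treated location-scale mixtures with independent locations and inverse-gamma variances, and proved the Hellinger upper bound $N^{-s/(2s+3)}$ up to logarithms. They traced this exponent to the prior cost of narrow components, an observation that we use. [6] derived Wasserstein rates equal to the prior concentration rate and noted that such rates may not be sharp. For series and histogram priors, [5, 15] showed that smoothing can bias the posterior of a linear functional.

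A slow rate for the density is compatible with a root-$N$ rate for quantiles, so these results leave the question open. We prove a polynomial lower bound for the quantile slope itself. In the model without covariates and for $s\ge1$, we show that its exponent is exact. To our knowledge, neither bound was known.

## 2. The model

Let $x_{it}\in[0,1]$ be fixed covariates and let $N=nT$. The model of [8, Chapter 5] with one covariate is

$$y_{it}=\theta_i+\beta x_{it}+(1+\gamma x_{it})\epsilon_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,\tag{2.1}$$

with the prior

$$\begin{gathered}
\epsilon_{it}\mid z_{it}\sim N(\mu_{it},\sigma_{it}^2),\qquad z_{it}=(\mu_{it},\sigma_{it})\mid P\sim P,\qquad P\sim DP(\alpha,G),\\
G=N(\mu\mid0,\sigma^2)\cdot\text{Inv-Gamma}(\sigma^2\mid c,d),\\
\alpha\sim\text{Gamma}(a_1,b_1),\qquad d\sim\text{Gamma}(a_2,b_2),\qquad \beta,\gamma\sim N(0,\nu).
\end{gathered}\tag{2.2}$$

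The prior of $\gamma$ is restricted so that all $1+\gamma x_{it}>0$. The constants $a_1,a_2,b_1,b_2,c,\nu$ are positive and fixed, with $b_1,b_2$ rates. In particular, we do not treat the data-dependent $b_2$ used in the simulations of [8].

The data follow (2.1) with parameters $\theta_{0i}$, $\beta_0$ and $\gamma_0>0$. The errors are i.i.d. with density $f_0$, distribution function $F_0$ and quantile function $Q_0$. We allow both priors for the effects that appear in [8].

- **(E1)** The $\theta_i$ have flat priors, and $T\ge2$.
- **(E2)** The $\theta_i$ are i.i.d. $N(0,\nu)$, the $\theta_{0i}$ are uniformly bounded, and $T\ge n^{2s/3}$. Here $s$ is the smoothness index of Section 4.

Case (E2) includes the cross-sectional model $n=1$. We also consider the *location model* $y_i=\theta+\epsilon_i$, $i=1,\dots,N$. It has $\theta\sim N(0,\nu)$, the same prior for the errors, and i.i.d. data from $f_0$.

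## 3. Adjustment

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, let $\phi=\phi_1$, and let $\Phi$ be its distribution function. For $z=(\mu,\sigma)$ write $\phi_z=\phi_\sigma(\cdot-\mu)$. The error density is $f_P=\int\phi_z\,dP(z)$, with distribution function $F_P$ and quantile function $Q_P$.

The shift $q_F$ of [8, Section 5.3] equals $-Q_P(p)$. Hence the adjusted slope at level $p$ and its true value are

$$\beta(p)=\beta+\gamma Q_P(p),\qquad\beta_0(p)=\beta_0+\gamma_0Q_0(p).$$

In the location model the adjusted intercept is $\theta(p)=\theta+Q_P(p)$, and its true value is $Q_0(p)$.

## 4. Posterior rate of convergence

Let $\Pi(\cdot\mid y)$ denote the posterior and $E_0$ the expectation under the truth. Put

$$L=\log N,\qquad r_N=N^{-(s+1)/(2s+3)}=N^{-1/2}\,N^{1/(4s+6)}.$$

We say that a density $f_0$ belongs to $\mathcal F_s$ if the following hold for some constant $C$.

- **(F1)** $f_0(y)\le Ce^{-y^2/C}$ for all $y$.
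- **(F2)** For every small $h>0$ there is a probability measure $H_h$ with $\int(\sqrt{f_0}-\sqrt{\phi_h*H_h})^2\le Ch^{2s}$.

Condition (F2) holds for the locally Hölder densities of order $s$ that satisfy the integrability conditions of [17, Theorem 3]. Our proofs do not use that result.

### 4.1 Lower bound

Let $u_1=4$, $u_{k+1}=u_k(\log u_k)^4$ and $v_k=(2k)^{-2}u_k^{-s}$. Define

$$f_s(y)=\phi(y)\Big\{1+\sum_{k\ge1}v_k\sin(u_ky)\Big\}.$$

We will twice use the following fact: as a function of $y$,

$$\phi_\sigma(y-\mu)\,\phi_\tau(y-\mu')\ \text{ is proportional to a normal density with variance }\ \frac{\sigma^2\tau^2}{\sigma^2+\tau^2}.\tag{4.1}$$

**Proposition 4.1.1** *For each $s>0$, $f_s$ is a density with $\phi/2\le f_s\le3\phi/2$. The ratio $f_s/\phi$ has finite Hölder norm of order $s$, and $f_s\in\mathcal F_s$.*

**Proof** The sines are odd and $\sum_kv_ku_k^s=\pi^2/24<1/2$. This gives every claim except (F2).

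Let $g=1+\sum_{u_k\le1/h}v_k\sin(u_k\cdot)$. Then $\phi g$ is a density and $|g-f_s/\phi|\le h^s/2$, so $\int(\sqrt{f_s}-\sqrt{\phi g})^2\le h^{2s}$. With $\tau=h/\sqrt{1-h^2}$,

$$g=\phi_\tau*\Big\{1+\sum_{u_k\le1/h}v_ke^{u_k^2\tau^2/2}\sin(u_k\cdot)\Big\}.$$

For small $h$ the exponentials are at most 2, so the function in braces is nonnegative. By (4.1), $\phi g$ is a mixture of normals with variance $h^2$. ∎

**Theorem 4.1.2** *Let $s>0$ and $f_0=f_s$. In model (2.1)–(2.2) with $\gamma_0>0$, assume (E1) or (E2). There is a constant $A$ such that, as $N\to\infty$,*

$$\int_0^1E_0\,\Pi\big(|\beta(p)-\beta_0(p)|\le r_NL^{-A}\mid y\big)\,dp\to0,\tag{4.2}$$

*uniformly over the covariates in $[0,1]$ and the permitted pairs $(n,T)$. In the location model the same holds for $\theta(p)-Q_0(p)$.*

The proof is in Appendix A.2, and the idea is as follows. Under $G$, the ratio $\mu/\sigma$ is standard normal whatever $d$ is. A component of width $h$ at unit distance from the centre therefore costs about $h^{-2}$ in log prior probability, and covering an interval costs $h^{-3}$. The gain in log-likelihood is only $Nh^{2s}$. So oscillations of wavelength below $h=N^{-1/(2s+3)}$ go unfitted, and they move the quantiles by about $h^{s+1}=r_N$.

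**Corollary 4.1.3** *Under the conditions of Theorem 4.1.2, fix a sequence of designs with $N\to\infty$.*

1. *For almost every $p$, the posterior of $\beta(p)$ does not contract at rate $N^{-b}$ for any $b>(s+1)/(2s+3)$.*
2. *Let $I_N(p)$ be measurably chosen credible intervals with posterior probability at least $1/2$. The probability that $I_N(p)$ both covers $\beta_0(p)$ and has length at most $r_NL^{-A}$ tends to zero in $L^1(dp)$.*

**Proof** The integrand in (4.2) tends to zero almost everywhere along a subsequence, which gives (1). The probability in (2) is at most twice that integrand. ∎

For $s=1$ the barrier is $N^{-2/5}$, and for $s=2$ it is $N^{-3/7}$. At these densities ordinary quantile regression is root-$N$ consistent for every $p$, under the design and growth conditions of [11].

**Remark 4.1** The sampler of [8, Section 5.4] computes the quantile from the occupied components, weighted in proportion to cluster size. Theorem 4.1.2 also holds for this version; see the end of Appendix A.2.

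### 4.2 Upper bound

We next show that the exponent is exact in the location model, and that the base measure is responsible for it. For comparison, consider

$$G'=N(\mu\mid0,1)\cdot\text{Inv-Gamma}(\sigma\mid c,1),$$

where the inverse-gamma law is placed on $\sigma$ rather than $\sigma^2$.

**Theorem 4.2.1** *In the location model, let $s\ge1$, $c\ge1$ and $f_0\in\mathcal F_s$. There is a constant $A$ such that*

$$\int_0^1E_0\,\Pi\big(|\theta(p)-Q_0(p)|>r_NL^{A}\mid y\big)\,dp\to0.$$

*If $G$ is replaced by $G'$, the same holds with $N^{-1/2}$ in place of $r_N$.*

The proof is in Appendix A.3. Its main step shows that a posterior draw approximately satisfies the gradient inequality that characterizes the maximum likelihood mixture [14]. Otherwise, inserting some components would raise the likelihood by more than their prior cost. We apply this at every dyadic scale.

## 5. Discussion and future works

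We have shown that no finite smoothness guarantees the root-$N$ rate for the conjugate model of [8]. Without covariates and for $s,c\ge1$, the posterior error at $f_s$ is $r_N$ up to logarithms at most quantile levels, and a change of base measure removes the polynomial loss. Three questions remain.

1. For the slope we proved only the lower bound. A matching upper bound would require control of the location and scale coefficients.
2. Our theorems allow an exceptional set of levels with vanishing measure. They do not settle a level chosen in advance.
3. The lower bound concerns the posterior distribution and credible intervals. It does not determine the error of the posterior mean.

## 6. Appendix

### A.1. Notation and two lemmas

Throughout, $N$ is large and $C$ denotes constants that do not depend on $n$, $T$ or the covariates. We write $a\preceq b$ if $a\le L^Cb$, and $|H|$ for the mass of a measure. Put $\kappa=2$ for $G$ and $\kappa=1$ for $G'$, and let

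$$h=N^{-1/(2s+1+\kappa)},\qquad B=Nh^{2s}=h^{-1-\kappa},\qquad r=h^{s+1}.$$

Thus $r=r_N$ for $G$ and $r=N^{-1/2}$ for $G'$.

Let $\ell=\lceil L\rceil$. Then $2^\ell/\sqrt{\ell!}$ is smaller than every fixed power of $1/N$. Fourier inversion gives $\|\phi^{(j)}\|_\infty\le\sqrt{j!}$.

We use the stick-breaking form $P=\sum_jW_j\delta_{Z_j}$ of [16]. Let $G_\theta$ be the base measure with its locations shifted by $\theta$. Call $(\theta,d,\alpha)$ *regular* if

$$|\theta|\le2L,\qquad e^{-L^2}\le d\le L^3,\qquad\alpha\ge e^{-L^2}.$$

All conditions on $d$ are omitted for $G'$. The first lemma uses moment matching as in [12] and counts the prior cost as in [3].

**Lemma A.1** *Let $h/2\le\tau\le1$. There is an integer $m\preceq1/\tau$, depending only on $\tau$ and $N$, with the following property. For each measure $H$ on $\mathbb R$ with $|H|\le1-3N^{-2}$, there are $w_j^*\ge0$ and $z_j^*\in[-2L,2L]\times[\tau,L]$, $j\le m$, such that:*

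1. *If $0\le W_j-w_j^*\le N^{-4}$ and $\|Z_j-z_j^*\|_\infty\le2N^{-6}$ for all $j\le m$, then $\sum_{j\le m}W_j\le|H|+2N^{-2}$. Moreover, $\sum_{j\le m}W_j\phi_{Z_j}$ is at least $\phi_\tau*H+N^{-3}$ on $[-L,L]$ and at least $N^{-3}e^{-y^2}$ everywhere.*
2. *For regular $(\theta,d,\alpha)$, the hypotheses of (1), with $N^{-6}$ in place of $2N^{-6}$, hold under $DP(\alpha,G_\theta)$ with probability at least*
$$\exp(-L^C\tau^{-1-\kappa})\,(1-|H|-2N^{-2})^\alpha.$$

**Proof** Discard the mass of $H$ outside $[-2L,2L]$. This changes $\phi_\tau*H$ on $[-L,L]$ by at most $\tau^{-1}e^{-L^2/2}$.

Divide $[-2L,2L]$ into $\lceil4L/\tau\rceil$ intervals of length at most $\tau$. On each, Carathéodory's theorem replaces $H$ by $\ell$ atoms, some possibly of weight zero, with the same moments of orders $0,\dots,\ell-1$. By Taylor's theorem this changes $\phi_\tau*H$ by at most $2\tau^{-1}/\sqrt{\ell!}$. Give these atoms scale $\tau$, and add the atom $(0,L)$ with weight $N^{-2}$.

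Near these atoms the gradient of $\phi_z(y)$ in $z$ is $O(\tau^{-2})=O(N)$. Perturbing them therefore costs $O(N^{-5})$, and increasing the weights only increases the mixture. The last atom contributes at least $N^{-2}/(5L)$ on $[-L,L]$ and at least $N^{-3}e^{-y^2}$ everywhere. Since $mN^{-4}\le N^{-2}$, (1) follows.

The joint density of $W_1,\dots,W_m$ is at least $\alpha^m(1-\sum_jw_j)^\alpha$. For regular values, the density of $G_\theta$ near each $z_j^*$ is at least $\exp(-L^C\tau^{-\kappa})$. Multiplying by the volumes of the boxes gives (2). ∎

Let $\mathbb Q$ be the joint law of all parameters, latent variables and data under the Bayesian model. Let $\mathbb P$ be their joint law when the data come from the truth and the rest is drawn from the posterior.

Under (E1), we omit the $\theta_i$ and take the data to be the differences $y_{it}-y_{i1}$. Integrating the likelihood over the flat priors gives exactly the density of these differences, so the posterior of the remaining variables is unchanged.

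The next lemma is a form of the principle that events of exponentially small prior probability remain unlikely [2]. [4] used this principle for lower bounds.

**Lemma A.2** *Let $f_0\in\mathcal F_s$. Consider the location model with $G$ or $G'$, or model (2.1)–(2.2) under (E1) or (E2). There is $B^*=L^CB\ge B$ such that every random variable $X\ge0$ satisfies*

$$E_{\mathbb P}X\le B^*+\log E_{\mathbb Q}e^X.\tag{A.1}$$

*In particular, $\mathbb Q(S)\le e^{-LB^*}$ implies $\mathbb P(S)\le2/L$.*

**Proof** By the Donsker–Varadhan inequality, (A.1) follows from the Kullback–Leibler bound $K(\mathbb P\|\mathbb Q)\preceq B$. The last claim then follows by taking $X=LB^*1_S$.

The divergence $K(\mathbb P\|\mathbb Q)$ equals the divergence between the two laws of the data. By Jensen's inequality, for any parameter set $U$ it is at most

$$-\log\Pi(U)+\sup_{\omega\in U}K(\text{true law of the data}\,\|\,\text{law under }\omega).\tag{A.2}$$

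Define $U$ by three requirements: $\alpha,d\in[1,2]$; the event of Lemma A.1(2) holds for $\tau=h$ and $H=(1-3N^{-2})H_h$; and all regression parameters are within $N^{-7}$ of their true values. In the location model the true intercept is 0. Under (E2) we have $n\le B$, so $-\log\Pi(U)\preceq B$ in all cases. Under (E1), the divergence for the differences is at most the divergence for the full data with $\theta_i=\theta_{0i}$.

Standardize one observation by the true regression parameters. Under $\omega\in U$, its density $f$ is $f_P$ with the first $m$ atoms moved by $O(LN^{-7})$. By Lemma A.1(1), $f\ge N^{-3}e^{-y^2}$, and on $[-L,L]$

$$f\ge\bar f:=(1-3N^{-2})\,\phi_h*H_h+N^{-3}.$$

By (F1), $\int_{|y|>L}f_0\log(f_0/f)\le N^{-2}$. On $[-L,L]$, use $f_0/\bar f\le CN^3$ and the inequality $u\log u-u+1\le C(1+\log^+u)(\sqrt u-1)^2$. These give

$$\int_{-L}^Lf_0\log\frac{f_0}{f}\le CL\int_{-L}^L\big(\sqrt{f_0}-\sqrt{\bar f}\big)^2+\int_{-L}^L(f_0-\bar f).$$

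The first integral on the right is $O(h^{2s})$ by (F2). The second is at most $3N^{-2}+\int_{|y|>L}\phi_h*H_h$, which is $O(h^{2s})$ by (F1) and (F2). Hence the supremum in (A.2) is at most $CLNh^{2s}=CLB$. ∎

### A.2. Proof of Theorem 4.1.2

Here $\kappa=2$ and $f_0=f_s$. Let $J=\lceil L^3B^*\rceil$. Let $\mathcal G$ be the set of distribution functions of mixtures $\sum_jw_jN(\mu_j,\sigma_j^2)$ such that

$$\sum_{j>J}w_j\le\frac1N\qquad\text{and}\qquad\sum_{j\le J}\frac{(\mu_j-\mu_*)^2}{\sigma_j^2}\le4J\quad\text{for some }\mu_*\in\mathbb R.\tag{A.3}$$

This set is invariant under increasing affine maps, so we will need no control of $\beta$, $\gamma$ or $d$.

**Lemma A.3** $\mathbb P(F_P\notin\mathcal G)\le2/L$.

**Proof** Work under $\mathbb Q$. The ratios $\mu_j/\sigma_j$ of the stick-breaking atoms are i.i.d. standard normal. So the second condition in (A.3), with $\mu_*=0$, fails with probability at most $e^{-J/2}$.

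Given $\alpha$, the variable $-\log\sum_{j>J}W_j$ is a sum of $J$ independent exponentials of rate $\alpha$. The first condition therefore fails with probability $\Pr\{\text{Poisson}(\alpha L)\ge J\}$. This is at most $(e/8)^J$ when $\alpha\le J/(8L)$. Finally, $\mathbb Q\{\alpha>J/(8L)\}\le2^{a_1}e^{-b_1J/(16L)}$.

The three bounds sum to less than $e^{-LB^*}$, so Lemma A.2 applies. ∎

**Lemma A.4** *There is $\rho$ with $r\preceq\rho\le1/L$ such that the following holds for each bounded interval $I$ and all large $N$. For every $F\in\mathcal G$, the $\rho$-neighbourhood of*

$$Y=\{y\in I:|F(y)-F_0(y)|\le\rho\}$$

*has Lebesgue measure at most $C_I/L$.*

**Proof** Constants in $O(\cdot)$ may depend on $I$. Put $\tau=(JL^4)^{-1/3}$ and choose $k$ with $u_{k-2}<1/\tau\le u_{k-1}$. Then $u_k\preceq1/h$ and $k\le\log u_k=O(L)$. Both $u_k/u_{k-1}$ and $u_{k+1}/u_k$ are of order $L^4$. Set $\rho=L^{-4}v_k/u_k$, which has the required size. Cover $I$ by consecutive cells of length $1/u_{k-1}\le\tau$.

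*(i) Most cells avoid the narrow components.* Call a component $j\le J$ *narrow* if $\sigma_j<\tau$. By (A.3), at most $4JL^2\tau^2$ narrow components have $|\mu_j-\mu_*|>1/L$. Call a cell *bad* if it is within $\tau L$ of the mean of a narrow component, and *good* otherwise. The bad cells have total length at most

$$2/L+(4JL^2\tau^2+1)\,2\tau(L+1)=O(1/L).$$

*(ii) On a good cell, $F$ is nearly a polynomial.* The distribution function of a narrow component is within $e^{-L^2/2}$ of a constant there. That of any other component $j\le J$ is within $1/\sqrt{\ell!}$ of its Taylor polynomial of degree $\ell$. The remaining components have mass at most $1/N$. So $F$ is within $2/N$ of a polynomial of degree at most $\ell$.

*(iii) On a cell, $F_0$ is nearly a polynomial plus one cosine.* Write $F_0=\Phi+\sum_jv_j\Psi_j$. Integrating by parts twice gives

$$\Psi_j(y)=\int_{-\infty}^y\phi(x)\sin(u_jx)\,dx=-\frac{\phi(y)\cos(u_jy)}{u_j}+O(u_j^{-2}).$$

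For $j<k$, Leibniz's rule gives $\|\Psi_j^{(\ell+1)}\|_\infty\le(u_j+\sqrt\ell)^\ell\le(2u_{k-1})^\ell$. Hence $\Phi+\sum_{j<k}v_j\Psi_j$ is within $1/N$ of a polynomial of degree at most $\ell$ on the cell. The terms with $j>k$ sum to $O(v_k/u_{k+1})=O(\rho)$.

Let $y_*$ be a point of a good cell, and put $R=\phi(y_*)v_k/u_k$. On that cell $\phi(y)=\phi(y_*)+O(\tau)$. Also $1/N=o(\rho)$ and $\rho/R=O(L^{-4})$. Combining (ii) and (iii), we obtain on the cell

$$F(y)-F_0(y)=R\,\{V(y)+\cos(u_ky)+O(L^{-4})\},$$

where $V$ is a polynomial of degree at most $\ell$.

*(iv) A polynomial cannot follow the cosine.* Let $\bar V$ be $V$ truncated to $[-2,2]$. Every point of $Y$ in the cell satisfies $|\bar V(y)+\cos(u_ky)|\le L^{-2}$.

The number of full periods of the cosine in the cell is of order $L^4$. The total variation of $\bar V$ is at most $4\ell$, so $\bar V$ oscillates by more than $L^{-2}$ on at most $4\ell L^2$ periods. These periods and the final incomplete one form a fraction $O(1/L)$ of the cell.

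On any other period, $Y$ lies in a set of the form $\{y:|\cos(u_ky)-b|\le2L^{-2}\}$. Uniformly in $b$, such a set consists of at most three intervals and occupies a fraction $O(1/L)$ of the period.

Including the bad cells, $Y$ is covered by $O(u_k)$ intervals of total length $O(1/L)$. Enlarging each by $\rho$ adds $O(u_k\rho)=O(L^{-4})$. ∎

**Proof of the theorem** Fix $p_0\in(0,1/2)$ and let $I=[Q_0(p_0)-1,\,Q_0(1-p_0)+1]$. Let $F\in\mathcal G$, and suppose that $p\in[p_0,1-p_0]$ and $|F^{-1}(p)-Q_0(p)|\le\rho$. Since $f_0\le1$, the point $y=F^{-1}(p)$ satisfies

$$|F(y)-F_0(y)|=|F_0(Q_0(p))-F_0(y)|\le\rho.$$

So $Q_0(p)$ lies in the $\rho$-neighbourhood of $Y$. By Lemma A.4 and $f_0\le1$, such levels $p$ have measure $O(1/L)$.

Now suppose $F_P\in\mathcal G$. If $\gamma>0$, then $p\mapsto\{\beta(p)-\beta_0\}/\gamma_0$ is the quantile function of a member of $\mathcal G$. Therefore

$$\text{Leb}\{p\in[p_0,1-p_0]:|\beta(p)-\beta_0(p)|\le\gamma_0\rho\}=O(1/L).$$

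If $\gamma\le0$, then $\beta(p)-\beta_0(p)$ decreases at rate at least $\gamma_0$, so this set has measure at most $2\rho\le2/L$.

Choose $A$, independently of $p_0$, with $rL^{-A}\le\min(1,\gamma_0)\rho$. By Lemma A.3 and Fubini's theorem, the integral in (4.2) is at most $2p_0+O(1/L)$. Let $N\to\infty$ and then $p_0\to0$. In the location model, $\theta(\cdot)$ is itself the quantile function of a member of $\mathcal G$ whenever $F_P\in\mathcal G$, and the same argument applies. ∎

For Remark 4.1, only Lemma A.3 changes. Under $\mathbb Q$, given $\alpha\le J/(8L)$, the number of clusters is a sum of independent Bernoulli variables with total mean at most $1+\alpha(1+L)\le J/7$. It exceeds $J$ with probability at most $(e/7)^J$. Given the partition, the ratios $\mu/\sigma$ of the clusters are i.i.d. standard normal. So the mixture of occupied components also lies in $\mathcal G$ with $\mathbb P$-probability at least $1-2/L$.

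### A.3. Proof of Theorem 4.2.1

Absorb $\theta$ into the locations. Then $y_i\mid z_i\sim\phi_{z_i}$, $z_i\mid P\sim P$, $P\sim DP(\alpha,G_\theta)$ and $\theta(p)=Q_P(p)$.

We have $N^{-1/2}\le r$, and $s\ge1$ gives $B/N=h^{2s}\le r$. Taking $X=b_1\alpha/2$ in (A.1) gives

$$E_{\mathbb P}\,\alpha/N\preceq r.\tag{A.4}$$

**Lemma A.5** *With $\mathbb P$-probability tending to one, $\max_i|y_i|\le L$ and $(\theta,d,\alpha)$ is regular.*

**Proof** By (F1), with probability tending to one all $|y_i|\le L$ and all gaps between observations are at least $N^{-3}$. Fix such data, integrate out $P$, and condition on the partition into clusters.

Given also the cluster scales, $\theta$ is normal with variance at most $\nu$. Its mean is a convex combination of 0 and the cluster averages. So $|\theta|\le2L$ with probability tending to one.

With $K$ clusters, the likelihood of $\alpha$ is proportional to $\alpha^{K-1}/\prod_{i=1}^{N-1}(\alpha+i)$. For $\alpha\le\alpha'\le1$, its value at $\alpha$ is at most $N$ times its value at $\alpha'$. The conditional probability of $\alpha<e^{-L^2}$ is therefore at most

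$$N\,\Pi(\alpha<e^{-L^2})\big/\Pi(e^{-L^2}\le\alpha\le1)\to0.$$

For $d$, condition on the partition and on $\theta\in[-2L,2L]$, and put $e_i=y_i-\theta$. A cluster of size $k$ contributes the factor $d^c(d+S/2)^{-c-k/2}$ to the likelihood. Here, with sums over the cluster,

$$S=\sum e_i^2-\frac{(\sum e_i)^2}{k+1},\qquad\frac{\sum e_i^2}{k+1}\le S\le9kL^2.$$

The derivative of the log of this factor with respect to $\log d$ is $(cS-kd)/(2d+S)$. It is nonpositive for $d\ge9cL^2$.

At most one $|e_i|$ is below $N^{-3}/2$. Thus every cluster, except possibly one singleton, has $S\ge N^{-8}$. For $d\le N^{-10}$ and $c\ge1$, each such cluster has derivative at least $1/2$, while a singleton always has derivative at least $-1/2$. So the likelihood is nondecreasing on $(0,N^{-10}]$.

The conditional probability that $d\notin[e^{-L^2},L^3]$ is consequently at most

$$\frac{\Pi(d<e^{-L^2})}{\Pi(e^{-L^2}\le d\le N^{-10})}+\frac{\Pi(d>L^3)}{\Pi(9cL^2\le d\le L^3)}\to0.\qquad∎$$

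**Lemma A.6** *Fix data in $[-L,L]$, regular $(\theta,d,\alpha)$, and $\tau\in[h/2,1]$. For a large enough constant $C_1$, put*

$$\eta_\tau=L^{C_1}\big\{(N\tau^{1+\kappa})^{-1/2}+\alpha/N\big\}.$$

*With conditional posterior probability at least $1-1/N$, every measure $H$ with $\phi_\tau*H\le2f_P$ satisfies*

$$\frac1N\sum_{i=1}^N\frac{(\phi_\tau*H)(y_i)}{f_P(y_i)}-|H|\le\eta_\tau.\tag{A.5}$$

**Proof** Write $\eta=\eta_\tau$. We may assume $\eta<2$, since otherwise (A.5) is automatic. Let $\Lambda(P)=\prod_if_P(y_i)$. With $m$ from Lemma A.1, draw $m$ new stick-breaking weights and atoms independently of $P$, and set

$$P'=\sum_{j\le m}W_j\delta_{Z_j}+\Big(1-\sum_{j\le m}W_j\Big)P.$$

If $P\sim DP(\alpha,G_\theta)$, then $P'$ has the same law.

Suppose that $P$ violates (A.5) for some $H$. Then $|H|\le2$, and the numbers $\Delta_i=(\phi_\tau*H)(y_i)/f_P(y_i)-|H|$ lie in $[-2,2]$ and have average greater than $\eta$. Apply Lemma A.1 to $\lambda H$, where $\lambda=\eta/32\in[N^{-2},1/16]$. The event in that lemma has probability at least $\exp(-L^C\tau^{-1-\kappa}-8\alpha\lambda)$. On it,

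$$\frac{f_{P'}(y_i)}{f_P(y_i)}\ge1+\lambda\Delta_i-2N^{-2}\ge(1+\lambda\Delta_i)(1-4N^{-2}).$$

Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, on this event

$$\log\frac{\Lambda(P')}{\Lambda(P)}\ge N\lambda\eta-4N\lambda^2-1\ge\frac{N\eta^2}{40}.$$

For large $C_1$, the right side exceeds $L^C\tau^{-1-\kappa}+8\alpha\lambda+L$. So every violating $P$ lies in the measurable set

$$S=\{P:E[\Lambda(P')\mid P]\ge N\Lambda(P)\}.$$

Taking prior expectations gives $E\Lambda(P)=E\Lambda(P')\ge N\,E[\Lambda(P)1_S]$. Hence $S$ has posterior probability at most $1/N$. ∎

**Proof of the theorem** Fix $M>1$, and let $\mathbb F_N$ be the empirical distribution function. We first show that, with $\mathbb P$-probability tending to one,

$$\int_{-M}^M|\mathbb F_N(x)-F_P(x)|\,dx\preceq r.\tag{A.6}$$

Since $2M\le L$ eventually, the power of $L$ will not depend on $M$.

For a bounded function $w(z,y)$, define

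$$\hat D(w)=\frac1N\sum_iw(z_i,y_i)-\iint w(z,y)\phi_z(y)\,dy\,dP(z).$$

Let $D(w)$ be its conditional expectation given $P$ and the data. This replaces $w(z_i,y_i)$ by $\int w(z,y_i)\phi_z(y_i)\,dP(z)/f_P(y_i)$.

Given the $z_i$, the data and $(\theta,d,\alpha)$, the measure $P$ is a Dirichlet process with parameter measure $\alpha G_\theta+\sum_i\delta_{z_i}$. The beta mean and variance, Jensen's inequality and (A.4) show that each fixed set $S$ of values of $z$ satisfies

$$E_{\mathbb P}|D(1\{z\in S\})|\le N^{-1/2}+E_{\mathbb P}\,\alpha/N\preceq r.\tag{A.7}$$

Let $\zeta(x)$ be the sign of $\mathbb F_N(x)-F_P(x)$. For $z=(\mu,\sigma)$ put

$$\psi(y)=\int_{-M}^M\zeta(x)1\{y\le x\}\,dx,$$

$$\psi_z(y)=\int_{-M}^M\zeta(x)1\{|x-\mu|\le\sigma L\}\big(1\{y\le x\}-1\{\mu\le x\}\big)\,dx.$$

The left side of (A.6) equals $D(\psi)$. The function $\psi_z$ is 1-Lipschitz and bounded by $\min(\sigma L,2M)$. Decompose $\psi(y)=w_1+w_2+w_3+w_4$, where

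$$\begin{aligned}
w_1&=\psi(\mu),&w_2&=\psi(y)-\psi(\mu)-\psi_z(y),\\
w_3&=\psi_z(y)-w_4,&w_4&=1\{\sigma\ge h\}(\phi_h*\psi_z)(y).
\end{aligned}$$

*(i) The term $w_1$.* We have $|D(w_1)|\le\int_{-M}^M|D(1\{\mu\le x\})|\,dx$. By (A.7), $E_{\mathbb P}|D(w_1)|\preceq r$.

*(ii) The term $w_2$.* We have $|w_2|\le2M\cdot1\{|y-\mu|>\sigma L\}$. Under $\mathbb Q$, the number $X$ of indices with $|y_i-\mu_i|>\sigma_iL$ is binomial with success probability at most $e^{-L^2/2}$. So $\log E_{\mathbb Q}e^X\le1$, and (A.1) gives

$$E_{\mathbb P}|D(w_2)|\le2M\{(B^*+1)/N+e^{-L^2/2}\}\preceq r.$$

*(iii) The term $w_3$.* Write $w_3=\int_{-M}^M\zeta(x)e_x\,dx$, where

$$e_x(z,y)=1\{|x-\mu|\le\sigma L\}\times\begin{cases}1\{y\le x\}-1\{\mu\le x\},&\sigma<h,\\1\{y\le x\}-\Phi((x-y)/h),&\sigma\ge h.\end{cases}$$

These functions are nonrandom, with $|e_x|\le1$ and $\int|e_x|\,dx\le hL$. Let $X=\int_{-M}^M|\hat D(e_x)|\,dx$.

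Under $\mathbb Q$, given $P$, the pairs $(z_i,y_i)$ are i.i.d. The conditional mean of $X$ is at most $2M/\sqrt N$, and changing one pair changes $X$ by at most $2hL/N$. The bounded differences inequality gives, for $\lambda>0$,

$$\log E_{\mathbb Q}e^{\lambda X}\le\frac{2M\lambda}{\sqrt N}+\frac{\lambda^2h^2L^2}{2N}.$$

Apply (A.1) to $\lambda X$ and optimize over $\lambda$. This yields

$$E_{\mathbb P}|D(w_3)|\le E_{\mathbb P}X\le\frac{2M}{\sqrt N}+hL\sqrt{\frac{2B^*}{N}}\preceq r.$$

*(iv) The term $w_4$.* Let $\tau_k=2^kh$ for $0\le k\le k^*$, where $1/2<\tau_{k^*}\le1$. For $\sigma\ge h$, let $k(\sigma)$ be the largest $k\le k^*$ with $\tau_k\le\sigma$. Put

$$\chi_{k,z}=\begin{cases}\psi_z-\phi_{\sqrt3\tau_k}*\psi_z,&k<k(\sigma),\\\psi_z,&k=k(\sigma),\end{cases}$$

and put $\chi_{k,z}=0$ when $\sigma<\tau_k$. The bounds on $\psi_z$ give $|\chi_{k,z}|\le2L\tau_k$. Since $\phi_{\tau_k}*\phi_{\sqrt3\tau_k}=\phi_{\tau_{k+1}}$, telescoping gives $w_4=\sum_k\phi_{\tau_k}*\chi_{k,z}$. Define

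$$\omega_k(z,\cdot)=1\{\sigma\ge\tau_k\}\;\phi_{\tau_k}*\Big(1+\frac{\chi_{k,z}}{2L\tau_k}\Big),\qquad g_k(y)=\int\omega_k(z,y)\phi_z(y)\,dP(z).$$

The function in parentheses takes values in $[0,2]$. Hence $g_k\le2f_P$. By (4.1), $g_k$ is a nonnegative mixture of normals with variances at least $\tau_k^2/2$. It can therefore be written as $\phi_{\tau_k/2}*H$, and $D(\omega_k)$ is exactly the left side of (A.5) for this $H$.

There are $O(L)$ values of $k$. By Lemmas A.5 and A.6, with probability tending to one, $D(\omega_k)\le\eta_{\tau_k/2}$ for all of them. On this event,

$$D(w_4)\le\sum_{k\le k^*}2L\tau_k\big\{\eta_{\tau_k/2}+|D(1\{\sigma\ge\tau_k\})|\big\}.$$

Because $\kappa\ge1$ and $\tau_k\ge h$,

$$\tau_k(N\tau_k^{1+\kappa})^{-1/2}\le h(Nh^{1+\kappa})^{-1/2}=r.$$

By (A.4) and (A.7), the bound on $D(w_4)$ thus has expectation $\preceq r$. Combining (i)–(iv) with Markov's inequality proves (A.6).

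Since $E_0\int_{-M}^M|\mathbb F_N-F_0|\le M/\sqrt N$, there is $A$, independent of $M$, such that

$$\int_{-M}^M|F_P-F_0|\le L^{A-1}r$$

with probability tending to one.

Given $p_0\in(0,1/2)$, choose $M$ with $F_0(1-M)<p_0/2$ and $F_0(M-1)>1-p_0/2$. By monotonicity, the last display forces $F_P(-M)<p_0$ and $F_P(M)>1-p_0$ for large $N$. Comparing areas between the two graphs then gives

$$\int_{p_0}^{1-p_0}|Q_P(p)-Q_0(p)|\,dp\le\int_{-M}^M|F_P-F_0|\le L^{A-1}r.$$

So the levels at which the error exceeds $L^Ar$ have measure at most $2p_0+1/L$. Apply Fubini's theorem, let $N\to\infty$, and then let $p_0\to0$. ∎

## References

[1] M. Arellano, A. Higgins, and M. Weidner. Quantile methods in large panels with fixed effects. arXiv:2610.38665, 2026.

[2] A. Barron, M. J. Schervish, and L. Wasserman. The consistency of posterior distributions in nonparametric problems. *Ann. Statist.*, 27, 1999.

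[3] A. Canale and P. De Blasi. Posterior asymptotics of nonparametric location-scale mixtures for multivariate density estimation. *Bernoulli*, 23, 2017.

[4] I. Castillo. Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.*, 2, 2008.

[5] I. Castillo and J. Rousseau. A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.*, 43, 2015.

[6] M. Chae, P. De Blasi, and S. G. Walker. Posterior asymptotics in Wasserstein metrics on the real line. *Electron. J. Stat.*, 15, 2021.

[7] M. Chae, Y. Kim, and B. J. K. Kleijn. The semi-parametric Bernstein–von Mises theorem for regression models with symmetric errors. *Statist. Sinica*, 29, 2019.

[8] C. Chang. *Nonparametric Bayesian quantile regression via Dirichlet process mixture models.* PhD thesis, Washington University in St. Louis, 2015. (The source thesis. The excerpt used has no title page, so this attribution is from memory.)

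[9] H. D. Chiang and W. B. Wu. Bias correction and inference for panel quantile regression. arXiv:2610.36443, 2026.

[10] M. D. Escobar and M. West. Bayesian density estimation and inference using mixtures. *J. Amer. Statist. Assoc.*, 90, 1995.

[11] A. F. Galvao, J. Gu, and S. Volgushev. On the unbiased asymptotic normality of quantile regression with fixed effects. *J. Econometrics*, 218, 2020.

[12] S. Ghosal and A. van der Vaart. Posterior convergence rates of Dirichlet mixtures at smooth densities. *Ann. Statist.*, 35, 2007.

[13] R. Koenker and G. Bassett. Regression quantiles. *Econometrica*, 46, 1978.

[14] B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Ann. Statist.*, 11, 1983.

[15] V. Rivoirard and J. Rousseau. Bernstein–von Mises theorem for linear functionals of the density. *Ann. Statist.*, 40, 2012.

[16] J. Sethuraman. A constructive definition of Dirichlet priors. *Statist. Sinica*, 4, 1994.

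[17] W. Shen, S. T. Tokdar, and S. Ghosal. Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika*, 100, 2013.

[18] K. Sriram, R. V. Ramamoorthi, and P. Ghosh. Posterior consistency of Bayesian quantile regression based on the misspecified asymmetric Laplace density. *Bayesian Anal.*, 8, 2013.
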